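# Singular Sets and Higher-Order Smoothness of Moreau Envelopes in Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moreau envelopes and proximal mappings are studied for functions $f=g\circ F$ on $\mathbb R^n$ that majorize a quadratic. Here $F$ is $\mathcal C^r$ with $r\ge2$, while $g$ is convex and piecewise $\mathcal C^r$ with polyhedral domain. The constraints need only satisfy a local error bound. The results are local, near a point determined by a subgradient of $f$, and hold for small values of the envelope parameter. Outside countably many hypersurfaces, the envelope has a Taylor expansion of order $r$ and the proximal mapping has one of order $r-1$. For $2\le k\le r$, the envelope is $\mathcal C^k$ on an open set as soon as it has expansions of order $k$ there outside a set of $(n-1)$-dimensional measure zero. If $g$ is polyhedral and $k$ is even, $4\le k\le r$, then an envelope of class $\mathcal C^{k-1}$ is automatically $\mathcal C^k$.

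## 1 Introduction

Sensitivity analysis in nonlinear programming can be carried to any order by the implicit function theorem, as long as linear independence, strict complementarity and a second-order condition are at hand. When the first two are given up, the optimality system becomes singular and that method no longer applies directly. Our purpose is to show that much of the smoothness survives, and to describe the set on which it is lost.

We work in the composite format of Poliquin and Rockafellar [10],

$$(\mathcal P)\qquad \text{minimize } f(x)=g(F(x))\ \text{ over } x\in\mathbb R^n,$$

with $F:\mathbb R^n\to\mathbb R^m$ smooth and $g$ convex, possibly taking the value $\infty$. Put $D=\operatorname{dom}g$ and $C=F^{-1}(D)$. For $\lambda>0$, the Moreau envelope and the proximal mapping are

$$e_\lambda(z)=\min_x\Big\{f(x)+\frac1{2\lambda}|x-z|^2\Big\},\qquad P_\lambda(z)=\operatorname*{argmin}_x\Big\{f(x)+\frac1{2\lambda}|x-z|^2\Big\}.$$

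The last section of [10], which draws on [11] and [12], treats the case where $F$ is $\mathcal C^2$, $g$ is polyhedral, $\lambda$ is small, and $\bar x$ is an optimal solution satisfying a constraint qualification of Mangasarian–Fromovitz type. By Theorem 5.3 there, $e_\lambda$ has a Hessian at $\bar x$ exactly when the second epi-derivative of $f$ is generalized quadratic. By Theorem 5.5, $e_\lambda$ is $\mathcal C^2$ near $\bar x$ exactly when this holds at all nearby point–subgradient pairs and the epi-derivatives also vary epi-continuously.

Three questions remain. How large can the set without a Hessian be? Is the continuity of Hessians a separate requirement from their existence? What happens beyond order two?

We answer them in a wider setting, described in Section 2:

- $F$ is $\mathcal C^r$, with $2\le r\le\infty$;
- $g$ is convex and piecewise $\mathcal C^r$, with polyhedral domain;
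- $f$ majorizes a quadratic function;
- the constraints satisfy an error bound at a point $\bar x$ where $f$ has a subgradient $\bar v$.

All conclusions are for small $\lambda$ and concern a neighborhood of $\bar x+\lambda\bar v$. For $2\le k\le r$, let $N_k$ be the set of points in that neighborhood where $e_\lambda$ has no Taylor expansion of order $k$.

Section 3 shows that countably many hypersurfaces cover $N_k$. Section 4 examines the sets on which $P_\lambda$ is constant. In Section 5 we deduce that $e_\lambda$ is $\mathcal C^k$ on every open set that meets $N_k$ in $(n-1)$-dimensional measure zero. Thus, in any open set, $N_k$ is either empty or of dimension exactly $n-1$. For polyhedral $g$ we also obtain a parity law: if $F$ is $\mathcal C^\infty$, the exact order of smoothness of $e_\lambda$ must be one of $1,2,4,6,\dots,\infty$. Examples show that each finite order on this list occurs and that the restrictions on $g$ matter.

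The closest earlier results are of two kinds. Those of the first kind obtain smoothness from additional regularity. Hang and Sarabi [6] characterize $\mathcal C^1$ proximal mappings for polyhedral $g$ by a relative interior condition, assuming a nondegeneracy condition that makes the multiplier unique. Daniilidis, Hare and Malick [2] obtain higher smoothness for partly smooth functions. Ralph and Dempe [13] and Mifflin, Qi and Sun [7] obtain piecewise smoothness under constant rank conditions. Mohammadi, Mordukhovich and Sarabi [9] weaken the constraint qualification to an error bound, but their theory is of second order.

Results of the second kind are generic. Rademacher's theorem shows that $N_2$ is Lebesgue null, and for a general convex function on the line any null set can lie in $N_2$. Stronger generic conclusions are known when the constraints are perturbed as well [17], when the data are semi-algebraic [3], or when a semismoothness property holds [5, Thm. 2.16]. The generic validity of the relative interior condition is proved in [4]. We perturb only $z$, and we assume no rank condition, semi-algebraicity or semismoothness.

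Several devices below are borrowed. Exact penalization follows Clarke [1], and smooth branches attached to independent sets of active indices appear in [7] and [13]. Sorting zeros by their order of vanishing is familiar from proofs of Sard's theorem. The covering by hypersurfaces parallels Zajíček's first-order theorem for convex functions [18]. A one-variable relative of the parity law, for analytic data at local maximizers, is discussed in [8].

## 2 Problem class and localization

A continuous mapping is called a *selection* of finitely many given mappings if at every point it agrees with one of them.

**Definition 2.1.** *A proper convex function $g$ is of class $\mathcal{PC}^r$ if $D=\operatorname{dom}g$ is polyhedral and each point of $D$ is the center of an open ball on which $g=g_0+\delta_D$, where $g_0$ is convex and is a selection of finitely many $\mathcal C^r$ functions.*

**Example 2.2.** *Proper polyhedral functions, and more generally proper convex piecewise linear-quadratic functions, are of class $\mathcal{PC}^\infty$.*

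**Detail.** In the polyhedral case, $g_0$ can be taken to be a maximum of finitely many affine functions.

In the piecewise linear-quadratic case, $D$ is polyhedral and $g$ is Lipschitz relative to $D$ near any $\bar u\in D$, say with constant $L$. By convexity, $g(u')\ge g(u)-L|u'-u|$ for all $u'$ and all $u\in D$ near $\bar u$. Hence
$$g_0(u)=\inf_{u'}\{g(u')+L|u'-u|_1\}$$
is finite and convex, and it agrees with $g$ on $D$ near $\bar u$. It is the conjugate of $g^*+\delta_{[-L,L]^m}$. Conjugation preserves the class of proper convex piecewise linear-quadratic functions [15, Thm. 11.14], so $g_0$ belongs to that class. □

Our only constraint qualification at $\bar x\in C$ is the existence of $\kappa>0$ with

$$d(x,C)\le\kappa\,d(F(x),D)\quad\text{for all }x\text{ near }\bar x.\tag{EB}$$

The condition used in [10] excludes nonzero $y\in N_D(F(\bar x))$ with $\nabla F(\bar x)^Ty=0$. It implies (EB) by Robinson's stability theorem [14].

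The following assumptions are in force unless we say otherwise.

**(A$_r$)** *Here $2\le r\le\infty$, $F$ is $\mathcal C^r$, $g$ is of class $\mathcal{PC}^r$, and $f=g\circ F$ majorizes some quadratic function. The point $\bar x\in C$ satisfies* (EB), *and $\bar v$ is a subgradient there:*
$$f(x)\ge f(\bar x)+\langle\bar v,x-\bar x\rangle+o(|x-\bar x|).$$

The setting of [10, Sec. 5] is covered, with $r=2$ and $\bar v=0$.

**Proposition 2.3.** *Under* (A$_r$) *there are a closed ball $X$ centered at $\bar x$, a constant $\sigma>0$, and a selection $\varphi$ of $\mathcal C^r$ functions $f_1,\dots,f_s$ defined around $X$, with the following properties.*

(a) *On $X$, the function $\varphi+\frac\sigma2|\cdot|^2$ is convex and $\|\nabla^2f_i\|\le\sigma$ for all $i$. If $g$ is polyhedral, then $\varphi=\max_if_i$.*

(b) *For every sufficiently small $\lambda\in(0,1/2\sigma]$ there is an open ball $Z$, centered at $\bar z=\bar x+\lambda\bar v$, on which*
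$$e_\lambda(z)=\min_{x\in X}\Big\{\varphi(x)+\frac1{2\lambda}|x-z|^2\Big\}.$$
*The minimizer is unique, lies in $\operatorname{int}X$, and is the only element of $P_\lambda(z)$.*

**Proof.** Take $g_0$ as in Definition 2.1 at $F(\bar x)$, polyhedral if $g$ is. Let $\pi(u)$ be the $\ell^1$-distance from $u$ to $D$, which is a finite polyhedral function. Choose a closed ball around $\bar x$ on which (EB) holds and $g_0\circ F$ is defined and Lipschitz, with constant $L$. Let $X$ be the concentric ball of half the radius, and put
$$\varphi=(g_0+\rho\pi)\circ F,\qquad \rho=\kappa(L+|\bar v|+1).$$

Then $\varphi$ is a selection of $\mathcal C^r$ functions, and it is their maximum in the polyhedral case. It is the composite of a convex Lipschitz function with a $\mathcal C^2$ mapping, so (a) holds for large $\sigma$. Also $\varphi\le f$, with equality on $C$.

If $x\in X$ and $x'$ is a nearest point of $C$, then $|x'-\bar x|\le2|x-\bar x|$, and (EB) gives
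$$\varphi(x)\ge f(x')+(|\bar v|+1)|x-x'|.\tag{2.1}$$
It follows that $\bar v$ is a subgradient of $\varphi$ at $\bar x$. Hence
$$f(x)\ge\varphi(x)\ge f(\bar x)+\langle\bar v,x-\bar x\rangle-\tfrac\sigma2|x-\bar x|^2\quad\text{on }X.$$
Since $f$ majorizes a quadratic, this lower bound for $f$ holds on all of $\mathbb R^n$ once $\sigma$ is replaced by a suitable $\sigma'\ge\sigma$.

For $\lambda\le1/2\sigma'$, the value of $f+\frac1{2\lambda}|\cdot-z|^2$ at $x$ therefore exceeds its value at $\bar x$ by at least
$$\frac1{4\lambda}|x-\bar x|\,\big(|x-\bar x|-4|z-\bar z|\big).$$
The same is true with $\varphi$ in place of $f$ when $x\in X$. Both minimizations can thus be confined to $|x-\bar x|\le4|z-\bar z|$.

Take $Z$ so small that, for $z\in Z$, we have $9|z-\bar z|<\lambda$ and the ball of radius $8|z-\bar z|$ around $\bar x$ lies in $\operatorname{int}X$. On that ball, the gradient of $\frac1{2\lambda}|\cdot-z|^2$ has norm less than $|\bar v|+1$. The minimizer $x$ for $\varphi$ is unique by strong convexity. It belongs to $C$, since otherwise $x'$ would give a lower value by (2.1). As $\varphi\le f$ with equality at $x$, it is also the unique minimizer for $f$. □

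From now on, $\lambda$ and $Z$ are as in Proposition 2.3, and we abbreviate $e_\lambda$ and $P_\lambda$ to $e$ and $P$.

For $x\in\operatorname{int}X$, let $I(x)$ consist of the indices $i$ such that $x$ lies in the closure of the interior of $\{\varphi=f_i\}$. Then $f_i(x)=\varphi(x)$ for $i\in I(x)$, and $I(x')\subset I(x)$ for $x'$ near $x$. The generalized gradient formula for selections [16, Prop. 4.3.1] reads
$$\partial\varphi(x)=\operatorname{co}\{\nabla f_i(x)\mid i\in I(x)\}.$$

Introduce the polytope $K(x)=x+\lambda\partial\varphi(x)$, and let $\mathbb B$ be the closed unit ball. Proposition 2.3 yields, for $z,z'\in Z$ and $x\in\operatorname{int}X$,

$$P(z)=x\iff z\in K(x),\tag{2.2}$$
$$K(x')\subset K(x)+2|x'-x|\,\mathbb B\quad\text{for }x'\text{ near }x,\tag{2.3}$$
$$\langle P(z')-P(z),z'-z\rangle\ge\tfrac12|P(z')-P(z)|^2.\tag{2.4}$$

In particular, $P$ is Lipschitz with constant 2. Since the minimizer is unique and continuous, $e$ is $\mathcal C^1$, with
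$$\nabla e(z)=\lambda^{-1}(z-P(z)).\tag{2.5}$$

## 3 Smooth branches and Taylor expansions

A mapping has a *Taylor expansion of order $k$* at $z_0$ if it differs from a polynomial by $o(|z-z_0|^k)$ as $z\to z_0$. For $k=2$, this is what it means to have a Hessian in [10]. We write $N_k$ for the set of $z_0\in Z$ at which $e$ has no such expansion.

Hypersurfaces are embedded submanifolds of codimension one, not necessarily closed. The symbol $\mathcal H^{n-1}$ denotes $(n-1)$-dimensional Hausdorff outer measure.

**Definition 3.1.** *Let $z_0\in Z$ and $x_0=P(z_0)$. A set $J\subset I(x_0)$ supports $z_0$ if*
$$z_0\in x_0+\lambda\operatorname{co}\{\nabla f_i(x_0)\mid i\in J\}.$$
*It is independent if these gradients are affinely independent. The point $z_0$ is generic if the gradients of every supporting set have the same affine hull as $\partial\varphi(x_0)$.*

**Lemma 3.2.** *Let $z_0\in Z$ and $x_0=P(z_0)$.*

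(a) *For all $z$ near $z_0$, the set $I(P(z))$ includes an independent set supporting $z_0$.*

(b) *The generic points in $K(x_0)\cap Z$ are dense in that set and lie in $\operatorname{ri}K(x_0)$.*

**Proof.** Suppose one set $J$ equals $I(P(z^\nu))$ along a sequence $z^\nu\to z_0$. Then $J\subset I(x_0)$, and passing to the limit in (2.2) shows that $J$ supports $z_0$. There are only finitely many index sets, so (a) follows from Carathéodory's theorem.

The nongeneric points are those lying in one of finitely many subpolytopes of $K(x_0)$ of lower dimension. These include all the proper faces, which proves (b). □

For a nonempty index set $B$, let $M_B$ be the set of $x\in\operatorname{int}X$ at which the values $f_i(x)$, $i\in B$, coincide and the gradients $\nabla f_i(x)$, $i\in B$, are affinely independent. This is a $\mathcal C^r$ manifold of dimension $n+1-|B|$. Its normal space at $x$ consists of the vectors $\sum_{i\in B}\eta_i\nabla f_i(x)$ with $\sum\eta_i=0$.

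On the $n$-dimensional manifold
$$\Gamma_B=\Big\{(x,y)\in M_B\times\mathbb R^B\ \Big|\ \sum y_i=1\Big\}$$
define
$$\Phi_B(x,y)=x+\lambda\sum_{i\in B}y_i\nabla f_i(x).$$

**Lemma 3.3.** *Near any point of $\Gamma_B$ with $y\ge0$, the mapping $\Phi_B$ is a $\mathcal C^{r-1}$ diffeomorphism. If $(x_B,y_B)$ is its local inverse and $i\in B$, then*
$$E_B(z)=f_i(x_B(z))+\frac1{2\lambda}|x_B(z)-z|^2$$
*is of class $\mathcal C^r$, with $\nabla E_B(z)=\lambda^{-1}(z-x_B(z))$.*

**Proof.** A tangent vector $(\xi,\eta)$ in the kernel of the derivative of $\Phi_B$ satisfies
$$\xi+\lambda\sum y_l\nabla^2f_l(x)\xi+\lambda\sum\eta_l\nabla f_l(x)=0.$$
The last sum is normal to $M_B$, whereas $\xi$ is tangent. Taking the inner product with $\xi$ and using $\lambda\sigma\le\frac12$ gives $\xi=0$. Affine independence then gives $\eta=0$, so the inverse function theorem applies.

The vector $\nabla f_i(x_B)+\lambda^{-1}(x_B-z)$ is normal to $M_B$. The chain rule therefore gives the stated gradient, which is $\mathcal C^{r-1}$. □

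An independent set $B$ supporting $z_0$ determines a unique $y\ge0$ with $\Phi_B(P(z_0),y)=z_0$. It thus determines *branches* $x_B$ and $E_B$ near $z_0$. These need not agree with $P$ and $e$ on any neighborhood, but outside a small set they have the same Taylor polynomials.

**Theorem 3.4.** *Assume* (A$_r$), *with $\lambda$ small and $Z$ as in Proposition 2.3. Let $k$ be an integer with $2\le k\le r$. There is a set $\Sigma_k\subset Z$, covered by countably many hypersurfaces of class $\mathcal C^{r-k+1}$, such that for every $z_0\in Z\setminus\Sigma_k$ and every independent set $B$ supporting $z_0$,*
$$P_\lambda(z)=x_B(z)+o(|z-z_0|^{k-1}),\qquad e_\lambda(z)=E_B(z)+o(|z-z_0|^k).$$
*In particular, $N_k\subset\Sigma_k$. Outside countably many $\mathcal C^1$ hypersurfaces in $Z$, the envelope has a Taylor expansion of order $r$ and the proximal mapping has one of order $r-1$. When $r=\infty$, this means expansions of every order.*

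**Proof.** Define $\Sigma_k$ to be the set of $z_0\in Z$ with the following property. With $x_0=P(z_0)$, there exist an independent set $B$ supporting $z_0$ and indices $i\in B$, $j\in I(x_0)$ such that
$$\psi=(f_j-f_i)|_{M_B}$$
has a nonzero derivative of order at most $k$ at $x_0$. Note that $\psi(x_0)=0$.

We first cover $\Sigma_k$. Fix $B$, $i$, $j$ and a countable $\mathcal C^r$ atlas for $M_B$. At a point $x_0$ of the kind described, consider a nonzero partial derivative of $\psi$ of least order. It shows that $x_0$ lies in one of the sets
$$S=\{\partial^\beta\psi=0,\ \nabla\partial^\beta\psi\ne0\},\qquad|\beta|\le k-1,$$
formed in the charts of the atlas. Each $S$ is a $\mathcal C^{r-k+1}$ hypersurface of $M_B$, so $\{(x,y)\in\Gamma_B\mid x\in S\}$ is such a hypersurface of $\Gamma_B$.

The point $z_0$ is the image under $\Phi_B$ of a point of this hypersurface with $y\ge0$. By Lemma 3.3, the part of $\Gamma_B$ where $y\ge0$ is covered by countably many open sets on which $\Phi_B$ is a $\mathcal C^{r-1}$ diffeomorphism. Since $r-1\ge r-k+1$, the covering assertion follows.

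Now let $z_0\in Z\setminus\Sigma_k$ and $x_0=P(z_0)$, and let $B$ be an independent set supporting $z_0$. For $z$ near $z_0$, put $\delta=|z-z_0|$ and $x=P(z)$, so that $|x-x_0|\le2\delta$.

By Lemma 3.2(a), $x\in M_{B'}$ for one of the finitely many independent sets $B'$ supporting $z_0$. Because $z_0\notin\Sigma_k$, all differences $f_j-f_l$ with $j,l\in I(x_0)$ vanish to order $k$ at $x_0$ along $M_{B'}$. In particular,
$$f_j(x)-f_l(x)=o(\delta^k)\quad\text{for }j,l\in B.$$
The equations defining $M_B$ have full rank at $x_0$. There is consequently a point $x'\in M_B$ with
$$|x'-x|=o(\delta^k).\tag{3.1}$$

The same differences vanish to order $k$ at $x_0$ along $M_B$. For $j\in I(x_0)$ and $i\in B$, the component of $\nabla f_j(x')-\nabla f_i(x')$ tangent to $M_B$ is therefore $o(\delta^{k-1})$. In view of the description of the normal space, $\nabla f_j(x')$ lies within $o(\delta^{k-1})$ of the affine hull of $\{\nabla f_l(x')\mid l\in B\}$.

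By (2.2), the vector $\lambda^{-1}(z-x)$ is a convex combination of gradients $\nabla f_j(x)$ with $j\in I(x_0)$. Together with (3.1), this gives $y'$ with $\sum y'_l=1$ and
$$z=\Phi_B(x',y')+o(\delta^{k-1}).$$
Affine independence forces $y'\to y_B(z_0)$ as $z\to z_0$. Hence
$$x'=x_B(\Phi_B(x',y'))=x_B(z)+o(\delta^{k-1}),$$
and (3.1) yields the estimate for $P$.

By (2.5) and Lemma 3.3, $\nabla e-\nabla E_B=o(\delta^{k-1})$. Also $e(z_0)=E_B(z_0)$. Integration along segments issuing from $z_0$ gives the estimate for $e$.

For the last assertions, take $k=r$ if $r$ is finite, and take the union of the sets $\Sigma_k$ if $r=\infty$. □

## 4 Fibers of the proximal mapping

By (2.2), the fibers of $P$ are the sets $K(x)\cap Z$. Their relative boundaries govern the passage from pointwise expansions to smoothness on open sets. Put
$$R=\{z\in Z\mid z\notin\operatorname{ri}K(P(z))\}.$$
Write $V(z)$ for the subspace parallel to the affine hull of $K(P(z))$, and $d(z)$ for its dimension.

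**Lemma 4.1.** *One has $R\subset N_2$.*

**Proof.** Let $z\in R$, $x=P(z)$ and $K=K(x)$. The function $\theta=\frac12|\cdot|^2-\lambda e$ has gradient $P$, so it is affine on $K\cap Z$. Suppose it has a Taylor expansion of order two at $z$. The quadratic term then vanishes on the cone generated by $K-z$. That cone has interior relative to $V(z)$, so the quadratic term vanishes on all of $V(z)$.

Since $z\notin\operatorname{ri}K$, there is a unit vector $\xi\in V(z)$ normal to $K$ at $z$. Let $x_t=P(z+t\xi)$. For small $t>0$, (2.2) and (2.3) give
$$t=d(z+t\xi,K)\le2|x_t-x|.$$
By (2.4), $\langle x_t-x,\xi\rangle\ge t/8$. Integrating,
$$\theta(z+t\xi)-\theta(z)-t\langle x,\xi\rangle\ge t^2/16.$$
This contradicts the vanishing of the quadratic term at $\xi$. □

**Lemma 4.2.** *If $W\subset Z$ is an open ball with $\mathcal H^{n-1}(R\cap W)=0$, then $R\cap W=\emptyset$.*

**Proof.** Suppose $b\in R\cap W$, and put $x_0=P(b)$. Choose a generic point $z_0\in K(x_0)\cap W$. Since $z_0$ is in the relative interior of $K(x_0)$ and $b$ is not, extending the segment from $z_0$ slightly past $b$ gives a vector $\xi\in V(z_0)$ with $z_0+\xi\in W\setminus K(x_0)$.

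For each independent set $B$ supporting $z_0$, genericity allows us to write $\xi=\sum_{i\in B}\eta_i\nabla f_i(x_0)$ with $\sum\eta_i=0$. With these coefficients fixed, define the Lipschitz mapping
$$\xi_B(x)=\sum_{i\in B}\eta_i\nabla f_i(x).$$

Let $z$ be near $z_0$ and $x=P(z)$. By Lemma 3.2(a), $I(x)$ includes one of these sets $B$. The segment from $z$ to $z+\xi_B(x)$ then lies in $W\cap\operatorname{aff}K(x)$. It begins in $K(x)$ and, by (2.3), ends outside $K(x)$. It therefore contains a relative boundary point $b'$ of $K(x)$.

We have $P(b')=x$ by (2.2), so $b'\in R\cap W$, and
$$z=b'-t\,\xi_B(P(b'))\quad\text{for some }t\in[0,1].$$
Thus a whole neighborhood of $z_0$ is covered by finitely many Lipschitz images of $(R\cap W)\times[0,1]$. This product has $n$-dimensional Hausdorff measure zero, which is a contradiction. □

In the absence of such boundary points, finitely many branches suffice to describe $e$ locally.

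**Proposition 4.3.** *Let $W\subset Z$ be an open ball with $R\cap W=\emptyset$, and let $z_1\in W$.*

(a) *If $z_0\in W$ is generic and $P(z_0)=P(z_1)$, there is a homeomorphism $T$ from a neighborhood of $z_0$ onto a neighborhood of $z_1$ such that $T(z_0)=z_1$ and $P\circ T=P$.*

(b) *Let $\mathcal B$ consist of the independent sets that support $z_1$ and have $d(z_1)+1$ elements. Some open ball $W_1\subset W$ centered at $z_1$ is covered by the relatively closed sets*
$$A_B=\{z\in W_1\mid B\subset I(P(z))\},\qquad B\in\mathcal B.$$
*On $A_B$, the function $e$ agrees with the branch $E_B$ determined at $z_1$.*

(c) *If $g$ is polyhedral and $z_1$ is generic, then $W_1$ can be chosen so that $e=\max_{B\in\mathcal B}E_B$ on $W_1$.*

**Proof.** For $z\in W$, the set $K(P(z))\cap W$ is nonempty, and it is both open and closed in the convex set $(z+V(z))\cap W$. Hence
$$K(P(z))\cap W=(z+V(z))\cap W.\tag{4.1}$$
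By (4.1) and (2.3), whenever $z^\nu\to z$ in $W$, every cluster subspace of the sequence $V(z^\nu)$ lies in $V(z)$. In particular, $d$ is upper semicontinuous on $W$.

Near a generic point $z_0$, Lemma 3.2(a) gives $d(z)\ge d(z_0)$. So $d$ is constant near $z_0$, and $V$ is continuous there.

For (a), let $\Pi_z$ be the orthogonal projection onto $V(z)$, and define, for $z$ near $z_0$,
$$T(z)=z+\Pi_z(z_1-z_0).$$
This mapping is continuous and takes $z_0$ to $z_1$. By (4.1) and (2.2), it satisfies $P\circ T=P$. If $T(z)=T(z')$, then $P(z)=P(z')$, so $\Pi_z=\Pi_{z'}$ and $z=z'$. By Brouwer's theorem on invariance of domain, $T$ is a homeomorphism onto an open set.

For (b), choose a generic $z_0$ in the fiber of $z_1$, so close to $z_1$ that every set supporting $z_0$ also supports $z_1$. This is possible because only finitely many closed polytopes are involved. The independent sets supporting $z_0$ then belong to $\mathcal B$.

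Every $z$ near $z_1$ has the form $T(z')$ with $z'$ near $z_0$, and $P(z)=P(z')$. Therefore $d(z)=d(z_1)$, and Lemma 3.2(a) shows that $I(P(z))$ includes a member of $\mathcal B$.

If $B\in\mathcal B$ is included in $I(P(z))$, its gradients at $x=P(z)$ form an affine basis for the affine hull of $\partial\varphi(x)$. Consequently $z=\Phi_B(x,y)$, with $(x,y)$ near $(P(z_1),y_B(z_1))$. It follows that $x=x_B(z)$ and $e(z)=E_B(z)$.

For (c), genericity implies that all components of $y_B(z_1)$ are positive. The same holds for $y=y_B(z)$ when $z$ is near $z_1$. The function
$$\sum_{i\in B}y_if_i+\frac1{2\lambda}|\cdot-z|^2$$
is convex on $X$ and stationary at $x_B(z)$, where its value is $E_B(z)$. It is bounded above by $\varphi+\frac1{2\lambda}|\cdot-z|^2$, because $\varphi=\max_if_i$. Hence $E_B(z)\le e(z)$, and (b) gives the result. □

## 5 Smoothness of envelopes and proximal mappings

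One more lemma is needed, concerning selections in general.

**Lemma 5.1.** *Let an open set $W\subset\mathbb R^n$ be covered by finitely many relatively closed sets $A_i$, and let $\phi=\phi_i$ on $A_i$, where $\phi_i\in\mathcal C^k(W)$ and $k\ge1$. Suppose $\phi\in\mathcal C^{k-1}(W)$. Call $i$ essential at $a$ if $a\in\operatorname{cl}\operatorname{int}A_i$.*

*Then $\nabla^{k-1}\phi$ is locally Lipschitz, and each of the following conditions implies $\phi\in\mathcal C^k(W)$:*

(a) *at every $a\in W$, the derivative $\nabla^k\phi_i(a)$ is the same for all essential $i$;*

(b) *$\phi$ has a Taylor expansion of order $k$ at $\mathcal H^{n-1}$-almost every point of $W$;*

(c) *$k$ is even and $\phi=\max_i\phi_i$.*

**Proof.** The sets $A_i'=W\cap\operatorname{cl}\operatorname{int}A_i$ still cover $W$. On $A_i'$, the derivatives of $\phi$ and $\phi_i$ agree up to order $k-1$. Thus $\nabla^{k-1}\phi$ is a selection of $\mathcal C^1$ mappings, and such selections are locally Lipschitz [16, Sec. 4.1].

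Near a point $a$, only indices essential at $a$ are needed in this selection. Under (a), therefore, $\nabla^{k-1}\phi$ is differentiable at $a$, and its derivative is the common value $\nabla^k\phi_i(a)$. For the same reason this derivative is continuous.

Suppose now that the condition in (a) fails at $a$. We show that (b) and (c) both fail. Split the indices essential at $a$ into two nonempty groups. The first consists of all those sharing one particular value of $\nabla^k\phi_i(a)$, and the second consists of the rest.

For $i$ in the first group and $j$ in the second, the $k$th directional derivative of $\phi_i-\phi_j$ at $a$ is a nonzero polynomial in the direction. We can therefore choose linear coordinates in which all these derivatives are nonzero along every coordinate axis. Take an open cube $Q$ around $a$ on which they remain nonzero, and which meets only the sets $A_i'$ essential at $a$.

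Let $A$ and $A^*$ be the unions of the sets $A_i'\cap Q$ over the two groups. By Rolle's theorem, each line parallel to an axis meets $A\cap A^*$ in finitely many points. So $A\cap A^*$ is nowhere dense. The disjoint open sets
$$O=Q\setminus A^*,\qquad O^*=Q\setminus A$$
are then nonempty, and their union is dense in $Q$.

Join a point of $O$ to a point of $O^*$ by a polygonal path in $Q$ with sides parallel to the axes. After a small translation, all its vertices lie in $O\cup O^*$. Some side then has one end in $O$ and the other in $O^*$, and so do all nearby translates of that side.

Each such translate contains a point $c$ that separates an interval in $O$ from an interval in $O^*$. Along this line, $\phi=\phi_i$ on a sequence approaching $c$ from one side, and $\phi=\phi_j$ on a sequence approaching from the other. Here $i$ and $j$ lie in different groups, and they can be chosen with $c\in A_i'\cap A_j'$. With $t$ as coordinate on the line, measured from $c$, we have
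$$\phi_i-\phi_j=\gamma t^k+o(|t|^k),\qquad\gamma\ne0.\tag{5.1}$$

If $\phi$ had a Taylor expansion of order $k$ at $c$, its restriction to the line would agree to that order with both $\phi_i$ and $\phi_j$, contrary to (5.1). The points without an expansion therefore project, along the chosen axis, onto a set with interior in $\mathbb R^{n-1}$. So (b) fails.

If $k$ is even, (5.1) shows that one of $\phi_i,\phi_j$ strictly exceeds the other on both sides of $c$. Since each equals $\phi$ along a sequence tending to $c$, (c) fails too. □

**Theorem 5.2.** *Let $f=g\circ F$, $\bar x$ and $\bar v$ satisfy* (A$_r$), *so that in particular $F$ is $\mathcal C^r$, $g$ is of class $\mathcal{PC}^r$, and* (EB) *holds at $\bar x$. For every sufficiently small $\lambda>0$, the neighborhood $Z$ of $\bar x+\lambda\bar v$ in Proposition 2.3 has the following property. For each open set $W\subset Z$ and each integer $k$ with $2\le k\le r$, these conditions are equivalent:*

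(a) *$e_\lambda$ is $\mathcal C^k$ on $W$;*

(b) *$P_\lambda$ is $\mathcal C^{k-1}$ on $W$;*

(c) *$P_\lambda$ has a Taylor expansion of order $k-1$ at $\mathcal H^{n-1}$-almost every point of $W$;*

(d) *$e_\lambda$ has a Taylor expansion of order $k$ at $\mathcal H^{n-1}$-almost every point of $W$.*

*If they hold and $k<r$, then $\nabla^ke_\lambda$ is locally Lipschitz on $W$.*

**Proof.** Formula (2.5) gives (a)⇔(b), and (b)⇒(c) is immediate. Integrating (2.5) along segments gives (c)⇒(d).

Assume (d). The assertion is local, so we may take $W$ to be a ball. Since $R\subset N_2\subset N_k$ by Lemma 4.1, Lemma 4.2 shows that $R\cap W=\emptyset$. By Proposition 4.3(b), $e$ is locally a selection of $\mathcal C^r$ functions of the kind considered in Lemma 5.1. We know that $e$ is $\mathcal C^1$. Applying Lemma 5.1(b) successively at the orders $2,\dots,k$ yields (a).

If $k<r$, the Lipschitz assertion follows from Lemma 5.1 at order $k+1$. □

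For $k=2$ and polyhedral $g$, the equivalence of (a) and (b) is part of [10, Thm. 5.5]. Condition (d) shows that no continuity of the Hessians has to be assumed, and that their existence need only be checked outside an $\mathcal H^{n-1}$-null set.

In the polyhedral case there is a further gain at every other order.

**Theorem 5.3.** *Assume* (A$_r$) *with $g$ polyhedral, and let $\lambda$ and $Z$ be as in Theorem 5.2. Let $k$ be even, with $4\le k\le r$. If $e_\lambda$ is $\mathcal C^{k-1}$ on an open set $W\subset Z$, then it is $\mathcal C^k$ on $W$.*

**Proof.** We may again take $W$ to be a ball. Since $N_2\cap W=\emptyset$, Lemma 4.1 gives $R\cap W=\emptyset$. By Proposition 4.3(c) and Lemma 5.1(c), $e$ is $\mathcal C^k$ near every generic point of $W$.

Let $z_1\in W$ be arbitrary, and take $W_1$, $A_B$ and $E_B$ as in Proposition 4.3(b). Suppose $B$ and $B'$ are essential for this covering at some point $z_2\in W_1$. Let $z_0\in W_1$ be a generic point with $P(z_0)=P(z_2)$.

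Proposition 4.3(a) provides a homeomorphism from a neighborhood of $z_0$ onto a neighborhood of $z_2$ that preserves $P$. It therefore preserves membership in $A_B$ and in $A_{B'}$. Hence $B$ and $B'$ are also essential at $z_0$. Since $e$ is $\mathcal C^k$ near $z_0$,
$$\nabla^kE_B(z_0)=\nabla^ke(z_0)=\nabla^kE_{B'}(z_0).$$

By Lemma 3.2(b), we may let $z_0$ tend to $z_2$. This gives $\nabla^kE_B(z_2)=\nabla^kE_{B'}(z_2)$. Lemma 5.1(a) now shows that $e$ is $\mathcal C^k$ on $W_1$. □

**Corollary 5.4.** *Assume* (A$_r$), *let $\lambda$ and $Z$ be as in Theorem 5.2, and let $W\subset Z$ be open and nonempty.*

(a) *For each integer $k$ with $2\le k\le r$, either $e_\lambda$ is $\mathcal C^k$ on $W$, or $N_k\cap W$ has positive, $\sigma$-finite $\mathcal H^{n-1}$ measure. In the second case its Hausdorff dimension is exactly $n-1$.*

(b) *Suppose $r=\infty$ and $g$ is polyhedral. If $e_\lambda$ is not $\mathcal C^\infty$ on $W$, then the largest $k$ with $e_\lambda\in\mathcal C^k(W)$ is $1$ or an even number, and $\nabla^ke_\lambda$ is locally Lipschitz on $W$.*

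**Proof.** Combine Theorems 3.4, 5.2 and 5.3. For $k=1$ in (b), use (2.4) and (2.5). □

We close with examples that mark the limits of these results. In each of them $g$ is finite, $\bar x=0$ is an optimal solution, and $\bar v=0$.

**Example 5.5.** *Every finite order allowed by Corollary 5.4(b) occurs. For $f(x)=\max\{0,x^{2j+1}\}$ on $\mathbb R$, the exact order of smoothness of $e_\lambda$ near $0$ is $1$ if $j=0$, and $2j$ if $j\ge1$.*

**Detail.** We have $e_\lambda(z)=0$ for $z\le0$. If $j=0$, then $e_\lambda(z)=z^2/2\lambda$ for $0\le z\le\lambda$. If $j\ge1$, then $f$ is convex and $\mathcal C^{2j}$, so $e_\lambda$ is $\mathcal C^{2j}$ by the inverse function theorem. However, $e_\lambda(z)=z^{2j+1}+o(z^{2j+1})$ as $z\searrow0$. □

**Example 5.6.** *The pointwise expansions in Theorem 3.4 cannot be upgraded to smoothness near almost every point. Even with $F$ of class $\mathcal C^\infty$ and $g$ polyhedral, the closure of $N_2$ can have positive Lebesgue measure.*

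**Detail.** Let $A\subset\mathbb R$ be a Cantor set that contains $0$ and meets every neighborhood of $0$ in a set of positive measure. In each bounded gap of $A$, place a compactly supported $\mathcal C^\infty$ function with a simple zero at the midpoint. Summing these with rapidly decreasing positive coefficients gives a $\mathcal C^\infty$ function $h$ that vanishes on $A$.

Let $f=\max\{0,h\}$. Each midpoint $c\in Z$ satisfies $P(c)=c$ and is an endpoint of the nondegenerate interval $K(c)$. Hence $c\in N_2$ by Lemma 4.1. Every point of $A\cap Z$ is a limit of such midpoints. □

**Example 5.7.** *Theorem 5.3 fails for piecewise linear-quadratic $g$. Take*
$$g(u)=\max\{0,u_1\}^2+\max\{0,u_2\}^2,\qquad F(x)=(x,\;x^3-x).$$
*Near $0$, the envelope is $\mathcal C^3$ but not $\mathcal C^4$.*

**Detail.** Near $0$, the function $f$ equals $x^2$ for $x\ge0$ and $x^2-2x^4+x^6$ for $x\le0$. It is $\mathcal C^3$ and locally convex, so $e_\lambda$ is $\mathcal C^3$ near $0$. For small $z\ge0$ we have $e_\lambda(z)=z^2/(1+2\lambda)$, whereas for small $z\le0$,
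$$e_\lambda(z)=\frac{z^2}{1+2\lambda}-\frac{2z^4}{(1+2\lambda)^4}+O(z^6).\qquad\square$$

**Example 5.8.** *Theorem 5.2 fails when $g$ is the Euclidean norm, which is not piecewise smooth. For $F(x)=(x_1^2,x_2^2)$ on $\mathbb R^2$, the envelope is analytic except at the origin, where it has no Hessian.*

**Detail.** The function $f(x)=\sqrt{x_1^4+x_2^4}$ is convex and is analytic away from $0$. Also $P_\lambda(z)=0$ only for $z=0$. So $e_\lambda$ is analytic away from $0$.

The envelope is homogeneous of degree two and is invariant under sign changes and interchange of the coordinates. If it had a Hessian at $0$, it would therefore be a multiple of $|z|^2$. But it equals $|z|^2/(1+2\lambda)$ on the axes and $|z|^2/(\sqrt2+2\lambda)$ on the diagonals. □

## References

[1] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[2] A. Daniilidis, W. Hare and J. Malick, Geometrical interpretation of the predictor-corrector type algorithms in structured optimization problems, *Optimization* 55 (2006), 481–503.

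[3] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26 (2016), 513–534.

[4] D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization, *Proc. Amer. Math. Soc.* 139 (2011), 2519–2527.

[5] H. Gfrerer, On strict proto-differentiability of set-valued mappings, arXiv:2411.01346, 2024.

[6] N. T. V. Hang and M. E. Sarabi, A chain rule for strict twice epi-differentiability and its applications, *SIAM J. Optim.* 34 (2024), 918–945.

[7] R. Mifflin, L. Qi and D. Sun, Properties of the Moreau–Yosida regularization of a piecewise $C^2$ convex function, *Math. Program.* 84 (1999), 269–281.

[8] T. Mitchell and M. L. Overton, On properties of univariate max functions at local maximizers, arXiv:2108.07754, 2021.

[9] A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Variational analysis of composite models with applications to continuous optimization, *Math. Oper. Res.* 47 (2022), 397–426.

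[10] R. A. Poliquin and R. T. Rockafellar, Second-order nonsmooth analysis in nonlinear programming, in a volume edited by D. Du, L. Qi and R. Womersley, World Scientific, 1995.

[11] R. A. Poliquin and R. T. Rockafellar, Prox-regular functions in variational analysis, *Trans. Amer. Math. Soc.* 348 (1996), 1805–1838.

[12] R. A. Poliquin and R. T. Rockafellar, Generalized Hessian properties of regularized nonsmooth functions, *SIAM J. Optim.* 6 (1996), 1121–1137.

[13] D. Ralph and S. Dempe, Directional derivatives of the solution of a parametric nonlinear program, *Math. Program.* 70 (1995), 159–172.

[14] S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.* 13 (1976), 497–513.

[15] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

[16] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, New York, 2012.

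[17] J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* 4 (1979), 425–430.

[18] L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces, *Czechoslovak Math. J.* 29 (1979), 340–348.
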